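\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\wal}{\mathrm{wal}}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{How many basis functions are needed to construct optimal sampling points?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chkifa, Dolbeault, Krieg and Ullrich construct $n$ sampling points with the
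optimal $L_2$-error $n^{-\alpha}$ from the first
$N\asymp n^{\alpha/(\alpha-\theta)}$ functions of an orthonormal system with
$\sum_{k\le\ell}|\eta_k|^2\lesssim\ell^{2\theta}$, where $\alpha>\theta\ge1/2$.
We determine how far $N$ can be lowered, in the worst case over such systems,
for constructions that learn the system by inspecting $N\ge n$ adaptively
chosen functions. If the error bound must hold with probability one, their $N$
is of optimal order. If it may fail with probability $1/4$, the exact order for
$\theta=1/2$ is $n(\log n/\log\log n)^{1/(2\alpha-1)}$. For $\theta>1/2$ and the
same failure probability, we find the exact exponent needed to construct a
linear algorithm, and show that the points alone can be found with $n^{1+\eps}$
inspections for every $\eps>0$, but not with $n^{1+o(1)}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

If the best $L_2$-approximations of a class of functions in an orthonormal
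system converge at the rate $n^{-\alpha}$ with $\alpha>1/2$, then the same rate
can be achieved with $n$ point values. This was established in three steps.
Independent random points give the error $(\log n/n)^{\alpha}$ \cite{KU1,KU2}.
Subsampling them with regard to the approximation space gives
$n^{-\alpha}\sqrt{\log n}$ \cite{NSU,BSU}. Subsampling them with regard to the
whole infinite system gives $n^{-\alpha}$ \cite{DKU}.

Chkifa, Dolbeault, Krieg and Ullrich \cite{CDKU} made the last step constructive
by extending the method of Batson, Spielman and Srivastava \cite{BSS}. Their
implementation has to truncate the system, and the truncation index governs its
cost. Here, we determine how much of the system any construction has to see.

Throughout, we fix $\alpha>1/2$, $\theta\ge1/2$ and $C_\eta\ge2$. Unless stated
otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on
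these numbers. We call an orthonormal sequence of functions $(\eta_k)_{k\in\N}$
on a probability space $(D,\mu)$ \emph{admissible} if $\eta_1=1$ and
\begin{equation}\label{eq:growth}
 \sum_{k\le\ell}|\eta_k(x)|^2\le C_\eta^2\,\ell^{2\theta}
 \qquad\text{for all }x\in D,\ \ell\in\N.
\end{equation}
For instance, $\theta=1/2$ for the trigonometric system and $\theta=1$ for the
Legendre polynomials. Let $f_\ell$ be the orthogonal projection of $f$ onto
$V_\ell=\Span\{\eta_1,\dots,\eta_\ell\}$, and let
\[
 F=\Big\{f\in\bigcup_{k\in\N} V_k\colon\ \|f\|_2\le1
 \ \text{ and }\ \|f-f_\ell\|_2\le\ell^{-\alpha}\text{ for all }\ell\in\N\Big\}.
\]
Our starting point is the following special case of the constructive result
in~\cite{CDKU}.

\begin{prop}[\cite{CDKU}, Theorem 21]\label{prop:CDKU}
Let $\alpha>\theta$, $m\ge2$, $n=2m$ and
$N=\lceil m^{\alpha/(\alpha-\theta)}\rceil$. From the first $N$ functions of an
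admissible system, one can compute $n$ points and weights for which weighted
least squares on $V_m$ has error $\lesssim n^{-\alpha}$ on $F$. The expected
cost is $O(Nn^3)$, plus $O(n^2)$ draws from the Christoffel density.
\end{prop}

Only the running time is random here; the error bound holds on every run. The
exponent in $N$ is always larger than one, and it blows up as $\alpha$
approaches~$\theta$.

To ask whether this is necessary, we allow a much wider class of methods. An
\emph{$(n,N)$-construction} on $(D,\mu)$ is a measurable procedure that does not
know the system in advance. It may \emph{inspect} up to $N$ indices $k$, and
each inspection reveals the entire function $\eta_k$. The indices can be
arbitrarily large, and can depend on earlier answers and on a random seed. All
computations are free. The output consists of points $x_1,\dots,x_n\in D$ and
functions $\varphi_1,\dots,\varphi_n\in L_2$, and we measure it by
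\begin{align*}
 \err&=\sup_{f\in F}\Big\|f-\sum_{i=1}^nf(x_i)\varphi_i\Big\|_2,\\
 \rad&=\sup\big\{\|f\|_2\colon f\in F,\ f(x_1)=\dots=f(x_n)=0\big\}.
\end{align*}
Clearly $\rad\le\err$. The radius $\rad$ judges the points alone. Up to a factor
$2$, it is the error of the best reconstruction from these points, which may be
nonlinear and may use the whole system.

Let $e^{\rm lin}_{\rm ran}(n,N)$ be the infimum of all $\eps$ such that, on every
probability space, some $(n,N)$-construction satisfies
$\PP(\err\le\eps)\ge3/4$ for each admissible system. Requiring probability one
defines $e^{\rm lin}_{\rm sure}(n,N)$. This covers deterministic constructions
and that of Proposition~\ref{prop:CDKU}. Replacing $\err$ by $\rad$ defines
$e^{\rm rad}_{\rm ran}$ and $e^{\rm rad}_{\rm sure}$. In all four cases, the
supremum over $f$ is inside the probability.

For $N\ge n\ge2$, let $q=q(n,N)>1$ be the solution of
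\begin{equation}\label{eq:q}
 \Big(\frac{qN}{n}\Big)^{q}=N,
 \qquad\text{that is,}\qquad
 q\log q+(q-1)\log\frac Nn=\log n.
\end{equation}
This number decreases in $N$. It is of order $\log n/\log\log n$ as long as
$N/n$ is at most a fixed power of $\log n$. It stays bounded as $n\to\infty$ if
and only if $N\ge n^{1+\eps}$ for some $\eps>0$ and all large $n$. Our main
result is the following.

\begin{theorem}\label{thm:main}
Let $\alpha>1/2$, $\theta\ge1/2$ and $N\ge n\ge2$.
\begin{enumerate}
\item[(a)] We have
\[
 e^{\rm lin}_{\rm sure}(n,N)\asymp e^{\rm rad}_{\rm sure}(n,N)
 \asymp n^{-\alpha}+\min\{1,N^{\theta-\alpha}\}.
\]
\item[(b)] If $\theta=1/2$, then
\[
 e^{\rm lin}_{\rm ran}(n,N)\asymp e^{\rm rad}_{\rm ran}(n,N)
 \asymp n^{-\alpha}\Big(1+\sqrt q\,\Big(\frac nN\Big)^{\alpha-1/2}\Big).
\]
\item[(c)] If $\theta>1/2$, then
\[
 e^{\rm rad}_{\rm ran}(n,N)\asymp\Big(\frac qn\Big)^{\alpha}.
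\]
The upper bound holds even without condition \eqref{eq:growth}.
\item[(d)] If $\theta>1/2$ and $N=N(n)$, then
$e^{\rm lin}_{\rm ran}(n,N)=O(n^{-\alpha})$ as $n\to\infty$ if and only if
$N=\Omega(n^p)$, where
\[
 p=\frac{\alpha-1/2}{\alpha-\theta}\quad\text{if }\theta\le1-\frac1{4\alpha},
 \qquad
 p=\frac{\alpha}{\alpha-1/2}\quad\text{otherwise}.
\]
\end{enumerate}
\end{theorem}

Table~\ref{tab} lists the resulting thresholds. The truncation index of
Proposition~\ref{prop:CDKU} and the restriction $\alpha>\theta$ are both
necessary for a guarantee that holds on every run. A constant failure
probability removes the restriction and lowers the index, but never to $O(n)$.
For $\theta>1/2$, it also becomes polynomially cheaper to find good points than
to find a good linear algorithm.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|c|c}
 & $\theta=1/2$ & $\theta>1/2$\\ \hline
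probability $1$, $\err$ or $\rad$
 & $n^{\frac{\alpha}{\alpha-1/2}}$
 & $n^{\frac{\alpha}{\alpha-\theta}}$; impossible if $\alpha\le\theta$\\
probability $3/4$, $\err$
 & $n\big(\frac{\log n}{\log\log n}\big)^{\frac1{2\alpha-1}}$ & $n^p$\\
probability $3/4$, $\rad$
 & $n\big(\frac{\log n}{\log\log n}\big)^{\frac1{2\alpha-1}}$
 & $n^{1+\eps}$ with any fixed $\eps>0$
\end{tabular}
\caption{The order of the number of inspections that is necessary and
sufficient for the error $O(n^{-\alpha})$.}
\label{tab}
\end{table}

For constructions that use an initial segment of the system, the obstruction in
(b) already occurs among functions of modulus one.

\begin{prop}\label{prop:sign}
Let $N\ge n\ge2$, and consider an $(n,N)$-construction on $[0,1)^2$ that
inspects only $\eta_1,\dots,\eta_N$. There is an admissible system with values
in $\{-1,1\}$ for which, with probability larger than $1/2$,
\[
 \rad\gtrsim n^{-\alpha}\Big(1+\sqrt q\,\Big(\frac nN\Big)^{\alpha-1/2}\Big).
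\]
\end{prop}

For such systems, the sampling densities of \cite{KU1,NSU,BSU} are constant and
carry no information. A subsampling rule that looks only at the approximation
space, as in \cite{NSU,BSU}, therefore loses a factor of order at least
$\sqrt{\log n/\log\log n}$ in the worst case. Thus the factor $\sqrt{\log n}$ in
those papers is almost sharp for their method.

\begin{remark}[The class]
All lower bounds are proved with finite sums $f=\sum\hat f(k)\eta_k$ in the unit
ball of the Hilbert norm $\|f\|_H^2=\sum_k k^{2\alpha}|\hat f(k)|^2$. These
belong to $F$, so Theorem~\ref{thm:main} holds for this smaller class as well.
The upper bounds are proved for weighted least squares. By passing to the limit,
they extend to infinite expansions with the same decay, provided that
$f_\ell(x_i)\to f(x_i)$ for all $i$.
\end{remark}

\begin{remark}[Scope]
The lower bounds concern constructions that work for all admissible systems.
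They do not exclude methods tailored to one known system. In (d), we determine
the threshold, but not the order of the error below it. In (c), our
reconstruction uses values of uninspected functions at the sampling points; by
(d), this cannot be avoided for linear methods when $N=n^{1+\eps}$ with
$\eps<p-1$.
\end{remark}

It is known that the uniform norm overestimates the truncation error at
independent points. This underlies \cite{KU1,KU2}, and Adcock, Brugiapaglia and
Gupta \cite{ABG} recently used it to shrink the truncation sets in sparse
approximation. Independent points, however, need logarithmic oversampling in
general. The closest lower bound known to us is \cite[Example~23]{CDKU}, which
counts the Christoffel samples needed for the optimal error. We are not aware of
earlier lower bounds on the number of basis functions.

Section~\ref{sec:discretization} states a randomized version of the main theorem
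of \cite{CDKU} that also controls families it never sees.
Section~\ref{sec:sampling} derives the upper bounds from it. The lower bounds are
proved in Section~\ref{sec:lower}, which can be read independently.
Section~\ref{sec:construction} gives the construction and shows that, for
$\theta=1/2$, it can be run in time $n^4(\log n)^{O(1)}$.

\section{Norm discretization with a hidden family}
\label{sec:discretization}

For a finitely supported measure $\omega=\sum_iw_i\delta_{x_i}$ and a family of
functions $c=(c_1,\dots,c_d)^\top$, we write
\[
 \Gamma_\omega(c)=\sum_iw_i\,c(x_i)c(x_i)^*.
\]
We denote the Euclidean norm by $|\cdot|$, the spectral norm by $\|\cdot\|$, and
the Loewner order by $\preccurlyeq$.

Theorem~3 of \cite{CDKU} bounds $\Gamma_\omega(a)$ from below and
$\Gamma_\omega(b)$ from above, for two given families $a$ and $b$. We keep these
bounds up to constants and add a third family, which is not an input of the
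construction.

\begin{theorem}\label{thm:hidden}
Let $(D,\mu)$ be a probability space, $a=(a_1,\dots,a_m)^\top$ an orthonormal
family, and $b$ a finite family in $L_2$ with $J=\int bb^*d\mu\succ0$. Let
$n\ge2m$, and let $\rho\colon D\to(0,\infty)$ be a probability density with
$|a|^2\le n\rho$. There is a random measure
$\omega=\sum_{i=1}^nw_i\delta_{x_i}$ that always satisfies
\begin{equation}\label{eq:always}
 \Gamma_\omega(a)\succcurlyeq\frac{I}{72},\qquad
 \|\Gamma_\omega(b)\|\le2\|J\|+\frac{2\Tr J}{n},\qquad
 0<w_i\le\frac1{n\rho(x_i)},
\end{equation}
and has the following property. For every fixed family $c$ of $d$ functions
in~$L_2$,
\begin{equation}\label{eq:trace}
 \E\Tr\Gamma_\omega(c)\le256\int|c|^2d\mu,
\end{equation}
and, if $|c|^2/\rho$ is bounded, then for every $z>1$,
\begin{equation}\label{eq:hidden}
 \E\|\Gamma_\omega(c)\|\le\frac1{\log z}
 \Big(256\,z\,\Big\|\int cc^*d\mu\Big\|
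 +\frac{\log d}{n}\,\sup_D\frac{|c|^2}{\rho}\Big).
\end{equation}
\end{theorem}

Apart from the factor $256$, inequality \eqref{eq:hidden} is the matrix Chernoff
bound for independent points with density $\rho$. Bounds like \eqref{eq:trace}
are known for the randomized barrier method of Lee and Sun \cite{LS}, see Chen
and Price \cite{CP}. Chkifa and Dolbeault \cite{CD} obtain such a bound together
with a lower frame bound that always holds. What we need in addition is the
spectral estimate \eqref{eq:hidden} along with the bound for $b$. The proof is
given in Section~\ref{sec:construction}.

We will use two forms of Tropp's matrix Chernoff inequality. The martingale
argument for the first is that of \cite{Tr11}. Below, $\E_{i}$ is the
conditional expectation given the first $i$ steps.

\begin{lemma}\label{lem:chernoff}
Let $X_1,\dots,X_n$ be an adapted sequence of random $d\times d$ matrices with
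$0\preccurlyeq X_i\preccurlyeq RI$, where $R>0$.
\begin{enumerate}
\item[(i)] If $\sum_i\E_{i-1}X_i\preccurlyeq\nu I$ almost surely, then
$\E\|\sum_iX_i\|\le(z\nu+R\log d)/\log z$ for all $z>1$.
\item[(ii)] If the $X_i$ are independent and $\sum_i\E X_i=I$, then
$\sum_iX_i\succcurlyeq I/2$ with probability at least $1-d\exp(-1/(8R))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (ii) follows from \cite[Theorem~1.1]{Tr12}. For (i), put $\tau=(\log z)/R$
and $g=(z-1)/R$. By convexity, $\exp(\tau X_i)\preccurlyeq I+gX_i$, and hence
$\log\E_{i-1}\exp(\tau X_i)\preccurlyeq g\,\E_{i-1}X_i$. Lieb's theorem gives
$\E\Tr\exp(M+X)\le\Tr\exp(M+\log\E\exp X)$ for a fixed Hermitian $M$ and a random
Hermitian $X$, see \cite[Corollary~3.3]{Tr12}. Therefore
\[
 \Tr\exp\Big(\sum_{j\le i}\big(\tau X_j-g\,\E_{j-1}X_j\big)\Big),
 \qquad i=0,\dots,n,
\]
is a supermartingale starting at $d$. It follows that
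$\E\exp(\tau\|\sum_iX_i\|-g\nu)\le d$, and Jensen's inequality finishes the
proof.
\end{proof}

\section{Sampling recovery}
\label{sec:sampling}

In this section we prove the upper bounds of Theorem~\ref{thm:main}. The zero
algorithm has $\err\le1$, so we may assume $n\ge16$. We put
\begin{equation}\label{eq:Lambda}
 \Lambda=\frac{qN}{n},\qquad\text{so that}\qquad \log N=q\log\Lambda.
\end{equation}
Since $\Lambda^\Lambda\ge\Lambda^q=N\ge16$, we have $\log\Lambda\ge1$.

Let $t=\alpha/2+1/4\in(1/2,\alpha)$ and $N_j=2^jN$. For $1\le m\le n/2$, we use
the families
\[
 a=(\eta_k)_{k\le m},\qquad
 b=\big(\min\{1,(m/k)^t\}\,\eta_k\big)_{k\le N},\qquad
 c_j=(\eta_k)_{N_j<k\le2N_j},
\]
where $j\ge0$. Then $J=\int bb^*d\mu$ satisfies $\|J\|=1$ and $\Tr J\asymp m$.
The next estimate is the usual dyadic decomposition, as in \cite{KU2,CDKU}.

\begin{lemma}\label{lem:ls}
If $\Gamma_\omega(a)\succcurlyeq\lambda I$ with $\lambda>0$, then least squares
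on $V_m$ with the points and weights of $\omega$ satisfies
\[
 \err\lesssim m^{-\alpha}+\lambda^{-1/2}
 \Big(m^{-\alpha}\|\Gamma_\omega(b)\|^{1/2}
 +\sum_{j\ge0}N_j^{-\alpha}\|\Gamma_\omega(c_j)\|^{1/2}\Big),
\]
with a constant depending only on $\alpha$.
\end{lemma}

\begin{proof}
The estimator $\tilde f$ is the $L_2(\omega)$-orthogonal projection of $f$ onto
$V_m$. Hence $\|\tilde f-f_m\|_2\le\lambda^{-1/2}\|f-f_m\|_{L_2(\omega)}$. We
split $f-f_m$ into $f_N-f_m$ and the blocks $f_{2N_j}-f_{N_j}$. For $f\in F$, the
coefficient vector of the $j$th block with respect to $c_j$ has norm at most
$N_j^{-\alpha}$. The coefficient vector of $f_N-f_m$ with respect to $b$ has
squared norm at most
\[
 \sum_{k>m}(k/m)^{2t}|\hat f(k)|^2
 \le\sum_{l\ge0}2^{2t(l+1)}(2^lm)^{-2\alpha}\lesssim m^{-2\alpha}.
\]
The claim follows from the triangle inequality.
\end{proof}

\subsection{Linear algorithms}
\label{subsec:linear}

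\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}(a), (b) and (d)]
Inspect $\eta_1,\dots,\eta_N$, and apply Theorem~\ref{thm:hidden} with
$m=\lfloor n/2\rfloor$ and $\rho=\frac12(1+|a|^2/m)$. With
$g_j=\|\Gamma_\omega(c_j)\|$, Lemma~\ref{lem:ls} gives
\begin{equation}\label{eq:errsum}
 \err\lesssim n^{-\alpha}+\sum_{j\ge0}N_j^{-\alpha}\sqrt{g_j}.
\end{equation}
By \eqref{eq:growth}, we have $|c_j|^2/\rho\lesssim N_j^{2\theta}$.

For (a), the bound on the weights in \eqref{eq:always} shows that always
$g_j\lesssim N_j^{2\theta}$. This gives
$\err\lesssim n^{-\alpha}+N^{\theta-\alpha}$ if $\alpha>\theta$, as in
\cite{CDKU}. If $\alpha\le\theta$, we use the zero algorithm.

For (b), we apply \eqref{eq:hidden} with $z=\Lambda$. By \eqref{eq:Lambda} and
$\log N_j\le(1+j)\log N$,
\begin{equation}\label{eq:gj}
 \E g_j\lesssim\Lambda+\frac{N_j\log N_j}{n\log\Lambda}
 \lesssim(1+j)\,2^j\Lambda.
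\end{equation}
Since $\alpha>1/2$, inequality \eqref{eq:errsum} yields
$\E\,\err\lesssim n^{-\alpha}+\sqrt\Lambda\,N^{-\alpha}$, which is the expression
in (b). We conclude by Markov's inequality.

For (d), inequality \eqref{eq:trace} gives $\E g_j\lesssim N_j$, and so
$\E\,\err\lesssim n^{-\alpha}+N^{1/2-\alpha}$. This settles the case
$\theta>1-1/(4\alpha)$. In the other case, $\theta\le1-1/(4\alpha)<\alpha$.
Inequality \eqref{eq:hidden} with $z=N_j^{2\theta-1}$ gives
\[
 \E g_j\lesssim N_j^{2\theta-1}+N_j^{2\theta}/n\lesssim N_j^{2\theta}/n.
\]
Thus $\E\,\err\lesssim n^{-\alpha}+n^{-1/2}N^{\theta-\alpha}$, which is
$O(n^{-\alpha})$ for $N=\Omega(n^p)$.
\end{proof}

\subsection{Sampling points for arbitrary systems}

Without a growth condition, the uninspected functions may be very large on an
unknown set $E$, which spoils the points of Theorem~\ref{thm:hidden} that fall
into $E$. To make up for them, we add points drawn from randomly chosen tail
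functions, as in \cite{KU1,KU2}. These additional points have a second use: they
reveal which directions of $V_m$ have noticeable mass on $E$, and we oversample
those directions through the density~$\rho$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(c)]
We describe a $(2n,2N)$-construction with $\rad\lesssim(q/n)^\alpha$. This
suffices, since \eqref{eq:q} implies
$q(\lfloor n/2\rfloor,\lfloor N/2\rfloor)\le2q(n,N)$ for $n\ge4$.

Let $\gamma\in(0,1/2)$ be a small constant, to be fixed in Step~2. Until then,
implicit constants depend only on $\alpha$, and not on $\gamma$. Put
\[
 m=\lfloor\gamma^2n/q\rfloor,\qquad s=\frac{2\alpha-1}{8},\qquad
 z=\Lambda^s,\qquad \pi_j=\frac1{(j+1)(j+2)}.
\]
If $m=0$, then $q/n>\gamma^2$ and the bound $\rad\le1$ is enough. So let
$m\ge1$. By \eqref{eq:Lambda},
\begin{equation}\label{eq:small}
 \frac{m\log N}{n}\le\frac{\gamma^2}{s}\log z
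 \qquad\text{and}\qquad\log z\ge s.
\end{equation}

\emph{The construction.} Inspect $\eta_1,\dots,\eta_N$. Then, independently for
$i=1,\dots,n$, choose $j\ge0$ with probability $\pi_j$, choose $k$ uniformly in
$(N_j,2N_j]$, inspect $\eta_k$, and draw $y_i$ from $|\eta_k|^2d\mu$. Noting that
$|b|\ge|a|\ge|\eta_1|=1$, define
\[
 W=\frac1n\sum_{i=1}^n\frac{a(y_i)a(y_i)^*}{|a(y_i)|^2},
 \qquad
 \rho=\frac12\Big(\frac{|b|^2}{\Tr J}+a^*Wa\Big).
\]
As $\Tr W=1$, this is a positive probability density, and
$|a|^2\le|b|^2\lesssim m\rho$. For small $\gamma$, Theorem~\ref{thm:hidden}
therefore applies and gives $\omega=\sum_iw_i\delta_{x_i}$. The output consists
of the points $x_i$ and $y_i$.

The following objects are used only in the analysis. The $y_i$ have the density
$\kappa=\sum_j\pi_j|c_j|^2/N_j$. Let
\[
 E=\{x\in D\colon z^4|b(x)|^2\le m\kappa(x)\},\qquad P=\int_Eaa^*d\mu,
\]
and
\[
 \omega_1=\sum_{i\colon x_i\notin E}w_i\,\delta_{x_i},\qquad
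 \omega_2=\sum_{i\colon y_i\in E}\frac{\delta_{y_i}}{n\kappa(y_i)}.
\]
We will apply Lemma~\ref{lem:ls} to $\omega_1+\omega_2$.

\emph{Step 1: the points $y_i$ control $P$.} The matrix
$\widehat P=\Gamma_{\omega_2}(a)$ has mean $P$. Since $|a|^2/\kappa\le mz^{-4}$
on $E$, it is a sum of independent terms of norm at most $m/(nz^4)$, and
$\widehat P\preccurlyeq mz^{-4}W$. Let $\beta=\gamma z^{-2}$. We apply
Lemma~\ref{lem:chernoff}(ii) to
\[
 (P+\beta I)^{-1/2}(\widehat P+\beta I)(P+\beta I)^{-1/2}
\]
with $R=m/(nz^4\beta)$, after splitting the deterministic summand into
sufficiently many equal parts. By \eqref{eq:small}, $R\log N\le\gamma/s$. If
$\gamma\le s/16$, the failure probability is thus at most $mN^{-2}\le1/16$.
Outside this event,
\begin{equation}\label{eq:P}
 P\preccurlyeq2\widehat P+\beta I,
 \qquad\text{and hence}\qquad
 a^*Pa\le\frac{2m}{z^4}\,a^*Wa+\frac{|a|^2}{z^2}\lesssim\frac{m\rho}{z^2}.
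\end{equation}

\emph{Step 2: the lower frame bound.} Condition on points $y_i$ that satisfy
\eqref{eq:P}. Let $\Pi$ be the spectral projection of $P$ for the eigenvalues
larger than $\gamma/z$, and consider the families
\[
 c'=\one_E\,(I-\Pi)a,\qquad c''=\one_E\,(P+\gamma I)^{-1/2}\,\Pi a.
\]
The first has $\int c'c'^*d\mu\preccurlyeq(\gamma/z)I$ and
$|c'|^2\lesssim m\rho$. By \eqref{eq:hidden} and \eqref{eq:small},
\[
 \E\|\Gamma_\omega(c')\|\lesssim\frac{\gamma+\gamma^2\log z}{\log z}
 \lesssim\gamma.
\]
The second has $\int c''c''^*d\mu\preccurlyeq I$ and, by \eqref{eq:P},
\[
 |c''|^2\le\frac{|\Pi a|^2}{\gamma}\le\frac{z}{\gamma^2}\,a^*Pa
 \lesssim\frac{m\rho}{\gamma^2z}.
\]
Using \eqref{eq:hidden} with $2$ in place of $z$, we get
$\E\|\Gamma_\omega(c'')\|\lesssim1+(\log z)/z\lesssim1$.

Now $\one_Ea=c'+(P+\gamma I)^{1/2}c''$, and
$(u+v)(u+v)^*\preccurlyeq2uu^*+2vv^*$ for all vectors $u,v$. By Markov's
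inequality, with conditional probability at least $15/16$,
\[
 \Gamma_\omega(\one_Ea)\preccurlyeq C_1(P+\gamma I)
 \preccurlyeq2C_1\widehat P+2C_1\gamma I,
\]
where $C_1\ge1$ does not depend on $\gamma$. We fix $\gamma$ so small that the
earlier requirements hold and $2C_1\gamma\le1/144$. Since
$\Gamma_{\omega_1}(a)+\Gamma_\omega(\one_Ea)\succcurlyeq I/72$, we obtain
\[
 \Gamma_{\omega_1+\omega_2}(a)\succcurlyeq\frac{I}{288\,C_1}.
\]

\emph{Step 3: the upper frame bounds.} We always have
$\|\Gamma_{\omega_1}(b)\|\lesssim1$ by \eqref{eq:always}.
Lemma~\ref{lem:chernoff}(i) with $\nu=1$, $R=m/(nz^4)$ and parameter $2$ gives
$\E\|\Gamma_{\omega_2}(b)\|\lesssim1$.

For the tail, $|c_j|^2\le N_j\kappa/\pi_j$ everywhere, and
$\kappa\lesssim z^4\rho$ outside $E$. We apply \eqref{eq:hidden} to
$\one_{D\setminus E}\,c_j$ and Lemma~\ref{lem:chernoff}(i) to
$\Gamma_{\omega_2}(c_j)$, both with parameter $2$. This gives
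\[
 \E\|\Gamma_{\omega_1+\omega_2}(c_j)\|
 \lesssim1+\frac{z^4N_j\log N_j}{n\pi_j}
 \lesssim(1+j)^3\,2^j\,z^4\Lambda\log\Lambda
 \lesssim(1+j)^3\,2^j\Lambda^{2\alpha},
\]
because $4s+1<2\alpha$. Hence, with probability at least $7/8$, the bracket in
Lemma~\ref{lem:ls} is $\lesssim m^{-\alpha}+(\Lambda/N)^\alpha\lesssim(q/n)^\alpha$.
The three failure probabilities add up to at most $1/4$. Finally, the radius of
our points is bounded by the error of any algorithm that uses them.
\end{proof}

\section{Proofs of the lower bounds}
\label{sec:lower}

We will repeatedly use that $\|f\|_H\le k^\alpha\|f\|_2$ for $f\in V_k$, and that
$f/\|f\|_H\in F$ if $f\ne0$. As $V_{n+1}$ contains a nonzero function that
vanishes at any $n$ given points, we always have
\begin{equation}\label{eq:trivial}
 \rad\ge(n+1)^{-\alpha}.
\end{equation}
To go further, we hide narrow spikes among the uninspected functions. For
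randomized constructions we use Bakhvalov's classical averaging argument: we fix
the seed and draw the system at random.

\subsection{Spikes and sure guarantees}

Let $D=[0,1)^2$ with the Lebesgue measure and coordinates $(u,v)$. Let
$\wal_0=1,\wal_1,\dots$ be the Walsh functions on $[0,1)$ in Paley's order, and
start from the \emph{base system} $\eta_k(u,v)=\wal_{k-1}(u)$. If $m\le N$ is a
power of two, then $V_m$ is spanned by the indicators of the $m$ \emph{cells}
$Q=[i/m,(i+1)/m)\times[0,1)$.

We replace finitely many $\eta_k$ with $k>N$ by orthonormal functions $\psi_k$
such that
\begin{equation}\label{eq:replace}
 \int_0^1\psi_k(u,v)\,dv=0\quad\text{for all }u,
 \qquad\text{and}\qquad\sum_k|\psi_k|^2\le3N^{2\theta}.
\end{equation}
The new system is orthonormal. It is admissible, since
$\ell+3N^{2\theta}\le4\ell^{2\theta}$ for $\ell>N$.

For an integer $R\ge2$, divide $[0,1)$ into $2nR$ half-open intervals of equal
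length. Let $\mathcal B$ be the collection of all unions of $2n$ of them. For a
cell $Q$ and $B\in\mathcal B$, define the \emph{spike}
\[
 \psi_{Q,B}(u,v)=\sqrt{\frac m{R-1}}\;\one_Q(u,v)\,\big(R\,\one_B(v)-1\big).
\]
It has norm one and mean zero in $v$, and $|\psi_{Q,B}|^2\le mR\,\one_Q$. We say
that $B$ \emph{covers} $Q$ if every sampling point $(u,v)\in Q$ has $v\in B$.

\begin{lemma}\label{lem:fool}
If $B$ covers $Q$ and $\psi_{Q,B}\in V_{34N}$, then
\begin{equation}\label{eq:fool}
 \rad\gtrsim\min\big\{m^{-\alpha},\sqrt R\,N^{-\alpha}\big\}.
\end{equation}
\end{lemma}

\begin{proof}
The function $f=\sqrt m\,\one_Q-\psi_{Q,B}/\sqrt{R-1}$ vanishes at all sampling
points. It satisfies $\|f\|_2\ge1$ and
$\|f\|_H\le m^\alpha+(34N)^\alpha/\sqrt{R-1}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(a)]
Let $m=1$ and $R=\lceil N^{2\theta}\rceil$, and run the construction on the base
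system. For every seed, there are an uninspected index $k\in(N,2N+1]$ and a set
$B\in\mathcal B$ that covers $D$. As there are finitely many pairs $(k,B)$, one
pair works for a set of seeds of positive probability. Replace $\eta_k$ by
$\psi_{D,B}$. For these seeds the run does not change, and
Lemma~\ref{lem:fool} gives $\rad\gtrsim\min\{1,N^{\theta-\alpha}\}$. Together
with \eqref{eq:trivial}, this is the claim.
\end{proof}

\subsection{Randomly chosen points}

We now hide one spike in every cell. A single spike is unlikely to cover its
cell, but there are many cells. The mechanism is the one behind the maximal load
$\log n/\log\log n$ for $n$ balls in $n$ bins.

\begin{lemma}\label{lem:random}
Let $m\le N$ be a power of two and $R\ge2$ an integer with
\[
 mR\le3N^{2\theta}\qquad\text{and}\qquad(2R)^{4n/m}\le m/4.
\]
For every $(n,N)$-construction on $[0,1)^2$, there is an admissible system for
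which \eqref{eq:fool} holds with probability larger than $1/4$.
\end{lemma}

\begin{proof}
Let $G=\lceil32N/m\rceil$. Assign to the cells disjoint groups of $G$ indices in
$(N,34N]$. For each cell $Q$, choose an index $k_Q$ in its group and a set
$B_Q\in\mathcal B$, all uniformly and independently, and replace $\eta_{k_Q}$ by
$\psi_{Q,B_Q}$. The spikes have disjoint supports, so \eqref{eq:replace} holds.

Fix the seed, and call $Q$ \emph{found} if $k_Q$ is inspected. Suppose that fewer
than $G/2$ indices of a group have been inspected so far. Then the next new index
in this group hits the spike with conditional probability at most $2/G$.
Moreover, at most $2N/G$ groups receive $G/2$ or more inspections. The expected
number of found cells is therefore at most $4N/G\le m/8$. With probability at
least $3/4$, at most $m/2$ cells are found.

Condition on the indices $k_Q$ and on the answers in such a run. This determines
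the sampling points, while the sets $B_Q$ of the cells that were not found are
still independent and uniform. At most $m/4$ cells contain more than $4n/m$
points. Hence at least $m/4$ cells were not found and contain at most $4n/m$
points.

A uniform $B\in\mathcal B$ contains $l\le n$ given intervals with probability
\[
 \prod_{i=0}^{l-1}\frac{2n-i}{2nR-i}\ge(2R)^{-l}.
\]
So each of these cells is covered by its set $B_Q$ with probability at least
$(2R)^{-4n/m}\ge4/m$. By independence, at least one of them is covered with
probability at least $1-\exp(-1)>1/2$, and then Lemma~\ref{lem:fool} applies.

For every seed, \eqref{eq:fool} thus holds with probability at least $3/8$ over
the system. By Fubini's theorem, there is a system for which it holds with
probability at least $3/8$ over the seed.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}(b) and (c)]
Let $K=16(2\alpha+1)$. For bounded $q$, both claims follow from
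\eqref{eq:trivial}. We may therefore assume that $q\ge2K$ and, if $\theta>1/2$,
that $q\ge2\alpha/(2\theta-1)$. As before, let $\Lambda=qN/n\ge q$, so that
$\Lambda^q=N$.

Let $m$ be the power of two with $Kn/q\le m<2Kn/q$. Then $m<n$. As $q\ge2$,
equation \eqref{eq:q} gives $q\le\sqrt n$ and $N\le n^2$, and hence
$m\ge4N^{1/4}$. Consequently, if $2R\le\Lambda^{2\alpha+1}$, then
\[
 (2R)^{4n/m}\le\Lambda^{4(2\alpha+1)q/K}=N^{1/4}\le m/4.
\]

If $\theta=1/2$, let $R\ge2$ be the power of two with $N/m\le R<2N/m$. Then
$mR\le2N$ and $2R\le4\Lambda/K\le\Lambda$. Since $\alpha>1/2$,
Lemma~\ref{lem:random} gives
\[
 e^{\rm rad}_{\rm ran}(n,N)\gtrsim\sqrt{N/m}\;N^{-\alpha}
 \gtrsim\sqrt\Lambda\,N^{-\alpha}.
\]
With \eqref{eq:trivial}, this proves (b).

If $\theta>1/2$, let $R=\lceil\Lambda^{2\alpha}\rceil$. Then
$2R\le4\Lambda^{2\alpha}\le\Lambda^{2\alpha+1}$ and
$mR\le2N^{1+2\alpha/q}\le2N^{2\theta}$. Lemma~\ref{lem:random} gives
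\[
 e^{\rm rad}_{\rm ran}(n,N)\gtrsim\min\{m^{-\alpha},(\Lambda/N)^\alpha\}
 \gtrsim(q/n)^\alpha.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sign}]
Again we may assume $q\ge2K$. Take $m$ and $R$ as in the case $\theta=1/2$ above.
For each cell $Q$, let $\tau_Q\colon[0,1)\to[0,1)$ rearrange the $2nR$ intervals
by an independent uniform permutation. Replace the $m(R-1)\le2N$ functions that
follow $\eta_N$ by the functions given on each cell $Q$ by
\[
 \wal_j(u)\,\wal_l(\tau_Q(v)),\qquad0\le j<m,\quad1\le l<R.
\]
Integrating first in $v$ shows that the new system is orthonormal. Its values
are $\pm1$, so it is admissible. Since
$\sum_{l=1}^{R-1}\wal_l=R\,\one_{[0,1/R)}-1$, the space $V_{3N}$ contains
$\psi_{Q,B_Q}$ for $B_Q=\tau_Q^{-1}([0,1/R))$. These sets are uniform in
$\mathcal B$, and independent of each other and of the sampling points. As in
Lemma~\ref{lem:random}, some cell is covered with probability at least
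$1-\exp(-1)$. We conclude by Lemma~\ref{lem:fool}, \eqref{eq:trivial} and
Fubini's theorem.
\end{proof}

\subsection{Randomly chosen linear algorithms}

A linear algorithm is easier to defeat. It suffices that a spike hits one small
box on which the algorithm relies.

\begin{proof}[Proof of the necessity in Theorem~\ref{thm:main}(d)]
Suppose that $e^{\rm lin}_{\rm ran}(n,N)<C_0n^{-\alpha}$ for some $C_0\ge1$, and
take a construction on $[0,1)^2$ that achieves this bound. We write
$Af=\sum_if(x_i)\varphi_i$ for its output. In this proof, constants may depend on
$C_0$, and $n$ is sufficiently large. We may assume $N\le n^p$.

Let $m$ be the largest power of two with $m^{-\alpha}\ge2C_0n^{-\alpha}$. Then
$m\le n$ and $m\asymp n$, so $\nu=\lceil2n/m\rceil$ is bounded. Let
$\eps=\min\{2\theta-1,1\}$, fix an integer $r>p/\eps$, and put
\[
 R=\Big\lfloor\min\Big\{\frac{N^{2\theta}}{rm},\,\frac{N}{2^{\nu+2}}\Big\}
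 \Big\rfloor.
\]
Note that $R\to\infty$ and $mR/N\gtrsim n^{\eps}$. Cut each cell at the heights
$v=l/R$ into $R$ \emph{boxes}. For $N<k\le3N$, choose a box $\Delta_k$ and an
integer $0\le\xi_k<2^T$, all uniformly and independently, and replace $\eta_k$ by
\[
 \psi_k(u,v)=\sqrt{mR}\;\one_{\Delta_k}(u,v)\,\wal_{\xi_k}(Rv\bmod1).
\]

For $T$ large, the $\xi_k$ are distinct and nonzero with probability at least
$15/16$. The probability that some box is chosen more than $r$ times is at most
\[
 2N\Big(\frac{2N}{mR}\Big)^r\lesssim n^{p-r\eps},
\]
which is less than $1/16$ for large $n$. Outside these two exceptional events,
the $\psi_k$ are orthonormal and satisfy \eqref{eq:replace}, so the system is
admissible. If the answers to the inspections fit no admissible system, we let
the construction stop with an arbitrary output.

With probability at least $\frac78\cdot\frac34>\frac12$ over the system and the
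seed, the system is admissible and $\err\le C_0n^{-\alpha}$. In this event,
$\|g-Ag\|_2\le\frac12\|g\|_2$ for all $g\in V_m$, and in particular
\begin{equation}\label{eq:heavy}
 \|A\one_Q\|_2\ge\frac1{2\sqrt m}\qquad\text{for all cells }Q.
\end{equation}

Property \eqref{eq:heavy} depends only on the output. Condition on a seed and on
answers for which it holds. At least $m/2$ cells contain at most $\nu$ points.
By the triangle inequality, each of them contains a box $\Delta$ with at most
$\nu$ points and $\|A\one_\Delta\|_2\ge1/(2\nu\sqrt m)$. Call such a box
\emph{heavy}.

At least $N$ indices $k\in(N,3N]$ were not inspected, and their pairs
$(\Delta_k,\xi_k)$ are still independent and uniform. Each $\Delta_k$ is heavy
with probability at least $1/(2R)$. Given a heavy $\Delta_k$, the Walsh factor
equals $1$ at all sampling points in $\Delta_k$ with probability at least
$2^{-\nu}$. Indeed, this imposes at most $\nu$ homogeneous linear equations
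modulo $2$ on the binary digits of $\xi_k$. If both events occur, then
\[
 \|A\psi_k\|_2=\sqrt{mR}\,\|A\one_{\Delta_k}\|_2\ge\frac{\sqrt R}{2\nu}.
\]
The conditional probability that this happens for no $k$ is at most
$\exp(-N2^{-\nu}/(2R))\le\exp(-2)<1/2$.

Hence there is an outcome in which the system is admissible,
$\err\le C_0n^{-\alpha}$, and such an index $k$ exists. Testing with
$k^{-\alpha}\psi_k\in F$ gives
\[
 (3N)^{-\alpha}\Big(\frac{\sqrt R}{2\nu}-1\Big)\le C_0n^{-\alpha},
 \qquad\text{and so}\qquad
 \min\Big\{\frac{N^{2\theta}}n,N\Big\}\lesssim\Big(\frac Nn\Big)^{2\alpha}.
\]
Thus $N^{\alpha-\theta}\gtrsim n^{\alpha-1/2}$ or
$N^{\alpha-1/2}\gtrsim n^{\alpha}$. For $\alpha\le\theta$, the first alternative
is impossible when $n$ is large. For $\alpha>\theta$, the number $p$ is the
smaller of $(\alpha-1/2)/(\alpha-\theta)$ and $\alpha/(\alpha-1/2)$. In both
cases, $N\gtrsim n^p$.
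\end{proof}

\section{Construction of the random points and weights}
\label{sec:construction}

\subsection{Proof of Theorem~\ref{thm:hidden}}

We recall the barrier method in the form given in \cite{CDKU}. Let $A,B,J$ be
positive definite matrices, with $B$ and $J$ of the same size, and put
$\Phi(A)=\Tr(A^{-1})$ and $\Psi_J(B)=\Tr(JB^{-1})$. For $0<\delta<1/\Phi(A)$ and
$\zeta>0$, let $Z=(A-\delta I)^{-1}$ and $X=(B+\zeta J)^{-1}$, and define
\[
 L_A(v)=\frac{v^*Z^2v}{\Tr(Z-A^{-1})}-v^*Zv,\qquad
 U_{B,J}(v)=\frac{v^*XJXv}{\Tr(JB^{-1}-JX)}+v^*Xv\ge0.
\]

\begin{lemma}[\cite{CDKU}, Lemmas 17 and 18, extending \cite{BSS}]
\label{lem:barrier}
Let $w>0$.
\begin{enumerate}
\item[(i)] If $L_A(v)\ge1/w$, then $A'=A-\delta I+wvv^*\succ0$ and
$\Phi(A')\le\Phi(A)$.
\item[(ii)] If $U_{B,J}(v)\le1/w$, then $B'=B+\zeta J-wvv^*\succ0$ and
$\Psi_J(B')\le\Psi_J(B)$.
\item[(iii)] If $\int aa^*d\mu=I$ and $\int bb^*d\mu=J$, then
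\[
 \int L_A(a)\,d\mu\ge\frac1\delta-\Phi(A),\qquad
 \int U_{B,J}(b)\,d\mu\le\frac1\zeta+\Psi_J(B).
\]
\end{enumerate}
\end{lemma}

We draw each point at random among the acceptable ones, and record in a function
$h$ the expected weight spent so far on each part of $D$. Points where $h$ is
large are no longer used. A third barrier, which is updated with the expected
rank-one term, ensures that they carry little mass of any function in the span
of $a$. The bound on the measure of the acceptable set follows
\cite[Lemma~22]{CDKU}.

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
Replace $\mu$ by $\rho\,d\mu$, divide all functions by $\sqrt\rho$, and divide
the final weights by $\rho(x_i)$. This reduces the theorem to the case $\rho=1$
and $|a|^2\le n$. We set
\[
 \delta=\frac1{24n},\quad\zeta=\frac2n,\quad
 A_0=\frac I{36},\quad B_0=\frac{2\Tr J}{n}\,I,\quad S_0=I,\quad h_0=0.
\]
After $i$ steps, we will have positive definite matrices $A_i,B_i,S_i$ and a
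function $0\le h_i\le256$ with
\begin{equation}\label{eq:inv}
\begin{gathered}
 \Phi(A_i)\le18n,\qquad\Psi_J(B_i)\le\frac n2,\qquad\Psi_I(S_i)\le\frac n2,\\
 S_i=(1+i\zeta)I-\int h_i\,aa^*d\mu.
\end{gathered}
\end{equation}
This holds for $i=0$, because $m\le n/2$. Assume it for some $i<n$. Then
$\delta\,\Phi(A_i)\le3/4$, and we can define
\[
 L(x)=L_{A_i}(a(x)),\qquad U(x)=n+U_{B_i,J}(b(x))+U_{S_i,I}(a(x)).
\]
Lemma~\ref{lem:barrier}(iii) gives $\int L\,d\mu\ge6n$ and $\int U\,d\mu\le3n$.
Let
\[
 G=\{x\in D\colon h_i(x)\le192\},\qquad
 \Omega=\{x\in G\colon L(x)\ge U(x)\}.
\]

We first bound $\mu(\Omega)$ from below. Since $S_i\succ0$ and $1+i\zeta\le3$,
we have $\int_{D\setminus G}aa^*d\mu\preccurlyeq I/64$. Since
$A_i\succcurlyeq\frac43\delta I$, the matrix $Z=(A_i-\delta I)^{-1}$ satisfies
$Z\preccurlyeq4A_i^{-1}$. Together with $Z-A_i^{-1}=\delta A_i^{-1}Z$, this gives
\[
 \Tr(Z^2)\le4\Tr(A_i^{-1}Z)=96n\Tr(Z-A_i^{-1}).
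\]
So $L\le a^*Ta$ for a matrix $T\succcurlyeq0$ with $\Tr T\le96n$. It follows that
$L\le96n^2$ everywhere and $\int_{D\setminus G}L\,d\mu\le3n/2$. Therefore
\[
 96n^2\mu(\Omega)\ge\int_\Omega(L-U)\,d\mu\ge\int_G(L-U)\,d\mu
 \ge6n-\frac{3n}2-3n=\frac{3n}{2},
\]
that is, $\mu(\Omega)\ge1/(64n)$.

Now draw $x=x_{i+1}$ from $\mu$ conditioned on $\Omega$, and let
$w=w_{i+1}=1/U(x)\le1/n$. We put
\begin{gather*}
 A_{i+1}=A_i-\delta I+w\,a(x)a(x)^*,\qquad
 B_{i+1}=B_i+\zeta J-w\,b(x)b(x)^*,\\
 h_{i+1}=h_i+\frac{\one_\Omega}{\mu(\Omega)\,U},\qquad
 S_{i+1}=\frac1{\mu(\Omega)}\int_\Omega\Big(S_i+\zeta I-\frac{aa^*}{U}\Big)d\mu.
\end{gather*}
The requirements on $A_{i+1}$ and $B_{i+1}$ follow from
Lemma~\ref{lem:barrier}(i) and (ii). By (ii) with $J=I$, every matrix under the
last integral is positive definite with potential at most $n/2$. The same then
holds for $S_{i+1}$, because $S\mapsto\Tr(S^{-1})$ is convex. The identity in
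\eqref{eq:inv} is preserved by definition. Finally, $h_{i+1}\le192+64$ on
$\Omega$, and $h_{i+1}=h_i$ elsewhere. This completes the induction.

The inequalities $A_n\succ0$ and $B_n\succ0$ give
\[
 \Gamma_\omega(a)\succcurlyeq\Big(\frac1{24}-\frac1{36}\Big)I=\frac I{72},
 \qquad
 \Gamma_\omega(b)\preccurlyeq2J+\frac{2\Tr J}{n}\,I,
\]
which proves \eqref{eq:always}. For any family $c$, the matrices
$X_i=w_i\,c(x_i)c(x_i)^*$ satisfy $\|X_i\|\le\sup_D|c|^2/n$ and
\[
 \sum_{i=1}^n\E_{i-1}X_i=\int h_n\,cc^*d\mu\preccurlyeq256\int cc^*d\mu.
\]
Taking traces and expectations gives \eqref{eq:trace}, and
Lemma~\ref{lem:chernoff}(i) gives \eqref{eq:hidden}.
\end{proof}

\subsection{Running time}

The integrals in this construction become finite sums if we first pass to an
empirical measure. We carry this out for $\theta=1/2$. In that case, the bound
$O(Nn^3)$ of Proposition~\ref{prop:CDKU} reads $O(n^{4+1/(2\alpha-1)})$.

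\begin{coro}\label{cor:time}
Let $\theta=1/2$ and $n\ge16$. Assume that drawing a point from $\mu$ and
evaluating $\eta_k(x)$ have unit cost. With $n^4(\log n)^{O(1)}$ arithmetic
operations, where the exponent depends on $\alpha$, one can compute $n$ points
and weights for which least squares on $V_{\lfloor n/2\rfloor}$ satisfies
$\err\lesssim n^{-\alpha}$ with probability at least $3/4$.
\end{coro}

\begin{proof}
Let $N=\lceil n(\log n/\log\log n)^{1/(2\alpha-1)}\rceil$ and
$m=\lfloor n/2\rfloor$. Let $\hat\mu$ be the empirical measure of
$M=\lceil16C_\eta^2N\log N\rceil$ independent points from $\mu$. By
Lemma~\ref{lem:chernoff}, with probability at least $7/8$, the Gram matrix of
$\eta_1,\dots,\eta_N$ in $L_2(\hat\mu)$ lies between $I/2$ and a constant
multiple of $I$. The same lemma gives
$\E\|\int c_jc_j^*\,d\hat\mu\|\lesssim(1+j)2^j$.

On that event, let $\hat a$ be a $\hat\mu$-orthonormal basis of $V_m$. Apply
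Theorem~\ref{thm:hidden} to $\hat\mu$, $\hat a$, $b$ and
$\rho=\frac12(1+|\hat a|^2/m)$. Then $\Gamma_\omega(a)\succcurlyeq I/144$ and
$\|\Gamma_\omega(b)\|\lesssim1$, so \eqref{eq:errsum} holds. In \eqref{eq:gj},
with the expectation restricted to this event, the first term gains a factor
$(1+j)2^j$ and the final bound is unchanged. Markov's inequality now gives
$\err\lesssim n^{-\alpha}+\sqrt\Lambda\,N^{-\alpha}\lesssim n^{-\alpha}$ with
total probability at least $3/4$. Each of the $n$ steps inverts a bounded number
of matrices of size at most $N$ and evaluates quadratic forms at $M$ points. The
total cost is $O(nMN^2)$.
\end{proof}

\begin{example}
Consider the unit ball of the periodic Sobolev space of mixed smoothness
$\alpha>1/2$ in $d$ variables, with the trigonometric system in hyperbolic cross
order, as in \cite[Example~29]{CDKU}. Here
$\|f-f_\ell\|_2\lesssim\ell^{-\alpha}\log^\beta(2\ell)$ with $\beta=\alpha(d-1)$,
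and constants also depend on $d$. Since $\log N\asymp\log n$ in
Corollary~\ref{cor:time}, the terms $m^{-\alpha}$ and $N_j^{-\alpha}$ in
Lemma~\ref{lem:ls} only gain the factors $\log^\beta n$ and
$(1+j)^\beta\log^\beta n$. We thus obtain the optimal order
$n^{-\alpha}\log^\beta n$ with probability at least $3/4$, in time
$n^4(\log n)^{O(1)}$, for every fixed $\alpha>1/2$ and $d$.
\end{example}

\begin{thebibliography}{99}

\bibitem{ABG} B.~Adcock, S.~Brugiapaglia and A.~Gupta, The devil in the
(de)tails: an improved recovery guarantee for sparse approximation,
arXiv:2606.26459, 2026.

\bibitem{BSU} F.~Bartel, M.~Sch\"afer and T.~Ullrich, Constructive subsampling
of finite frames with applications in optimal function recovery,
\emph{Appl. Comput. Harmon. Anal.} 65 (2023), 209--248.

\bibitem{BSS} J.~Batson, D.~A.~Spielman and N.~Srivastava, Twice-Ramanujan
sparsifiers, \emph{SIAM J. Comput.} 41 (2012), 1704--1721.

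\bibitem{CP} X.~Chen and E.~Price, Active regression via linear-sample
sparsification, \emph{Proc. Conference on Learning Theory}, 2019.

\bibitem{CD} A.~Chkifa and M.~Dolbeault, Randomized least-squares with minimal
oversampling and interpolation in general spaces, \emph{SIAM J. Numer. Anal.} 62
(2024); arXiv:2306.07435.

\bibitem{CDKU} A.~Chkifa, M.~Dolbeault, D.~Krieg and M.~Ullrich, Constructive
discretization and approximation in reproducing kernel Hilbert spaces,
arXiv:2602.18719, 2026.

\bibitem{DKU} M.~Dolbeault, D.~Krieg and M.~Ullrich, A sharp upper bound for
sampling numbers in $L_2$, \emph{Appl. Comput. Harmon. Anal.} 63 (2023),
113--134.

\bibitem{KU1} D.~Krieg and M.~Ullrich, Function values are enough for
$L_2$-approximation, \emph{Found. Comput. Math.} 21 (2021), 1141--1151.

\bibitem{KU2} D.~Krieg and M.~Ullrich, Function values are enough for
$L_2$-approximation: Part~II, \emph{J. Complexity} 66 (2021), 101569.

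\bibitem{LS} Y.~T.~Lee and H.~Sun, Constructing linear-sized spectral
sparsification in almost-linear time, \emph{SIAM J. Comput.} 47 (2018),
2315--2336.

\bibitem{NSU} N.~Nagel, M.~Sch\"afer and T.~Ullrich, A new upper bound for
sampling numbers, \emph{Found. Comput. Math.} 22 (2022), 445--468.

\bibitem{Tr11} J.~A.~Tropp, Freedman's inequality for matrix martingales,
\emph{Electron. Commun. Probab.} 16 (2011), 262--270.

\bibitem{Tr12} J.~A.~Tropp, User-friendly tail bounds for sums of random
matrices, \emph{Found. Comput. Math.} 12 (2012), 389--434.

\end{thebibliography}
\end{document}
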